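# The Classification Error of Laplacian Learning at Low Labeling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the leading term of the misclassification error of Laplacian learning on a random geometric graph with $n$ vertices in $\mathbb R^d$, length scale $\varepsilon$ and labeling rate $\beta$. We consider two classes with noise-free labels, separated by a smooth closed surface inside the labeled region. We assume $\varepsilon^2\ll\beta\ll1$ and $n\varepsilon^d\gg\log n$, or $n\varepsilon^2\gg\log^3n$ if $d=2$. The decision boundary is displaced by an explicit random amount and by a multiple of $\varepsilon^2/\beta$ times its weighted mean curvature. Unless this curvature vanishes identically, we obtain matching upper and lower bounds, and no admissible length scale gives an error below order $m^{-2/(d+2)}$ with $m=n\beta$. For $d\ge5$ the error reaches a floor of order $(n\varepsilon^{d-2})^{-1/2}$, which further labels do not lower. On sufficiently sparse graphs, additional correct labels raise it, by a factor that is arbitrarily large for suitable kernels. The proofs combine a local limit theorem for the random walk killed at the labels with an analysis of the effect of a single vertex.

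## 1 Introduction

Graph-based semi-supervised learning classifies a large data set from a few labeled examples by joining nearby points and spreading the labels along the edges. The basic method is Laplacian learning [22]. For two classes it assigns the values $\pm1$ to the labeled vertices, extends them harmonically, and classifies each vertex by the sign of the extension.

With too few labels the extension is nearly constant [16, 20]. Calder, Slepčev and Thorpe [7] located the transition on random geometric graphs. The method degenerates if $\beta\ll\varepsilon^2$, and it is consistent if $\beta\gg\varepsilon^2$ and $n\beta\varepsilon^d\gg\log n$. For smooth label functions and sufficiently large $\varepsilon$, they proved a uniform error bound of order $\varepsilon/\sqrt\beta$, up to a logarithm.

They also compared this rate with the classification error on MNIST [7, Section 5.2]. A single power law in the number of labels gave an exponent close to $1/2$. However, the local exponent was about $0.17$ at the lowest labeling rates, about $1$ at moderate ones, and about $0.15$ at the highest. Degeneracy suggests a reason for the first value. The other two raise the question of what the classification error really is in the well-posed regime, and how far it can be reduced.

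We answer this question in the random geometric model of [7], for two classes separated by a smooth closed surface. The range of parameters is $\varepsilon^2\ll\beta\ll1$ and $n\varepsilon^d\gg\log n$, with $\log^3n$ in place of $\log n$ if $d=2$. Unless the weighted mean curvature of the surface vanishes identically, the error has the exact order

$$
\frac{\varepsilon^2}{\beta}+\varsigma,\qquad\text{where}\qquad 
\varsigma:=\frac{\varepsilon}{\sqrt{n\varepsilon^d}}\times
\begin{cases}\beta^{-1/2},&d=2,\\ \beta^{-1/4},&d=3,\\ \sqrt{\log(1/\beta)},&d=4,\\ 1,&d\ge5.\end{cases}
\tag{1.1}
$$

We also find the leading constant. The first term is the square of the rate in [7], and it decays with exponent $1$ in the number of labels. The second decays more slowly, and for $d\ge5$ it does not decay at all. In these dimensions its constant *increases* as the number of labeled neighbors of a vertex goes from small to large. On sufficiently sparse graphs, the method is therefore more accurate in part of the range $n\beta\varepsilon^d\ll1$, which [7] leaves open, than in the range covered there.

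Earlier work on classification gives upper bounds. Calder and Drenska [5] prove consistency results for the game-theoretic $p$-Laplacian. Johnson and Zhang [12] and Oberman [18] obtain bounds of order $1/m$ for regularized variants, with constants that depend on a graph cut. Non-monotone learning curves are known for other learners [21]. We know of no earlier matching lower bound, or proof of non-monotonicity, for the classification error of Laplacian learning in this regime.

Several ideas in the proofs come from elsewhere. That averaging and thresholding moves a surface by its mean curvature is the principle behind the MBO scheme [15, 11]. Laux and Lelmi [14] established it for the heat semigroup on random geometric graphs, with time steps no smaller than a negative power of $\log n$. Writing a classification error as a surface integral is familiar from nearest neighbor rules [19]. Gaussian fluctuations caused by many small absorbing obstacles were studied in the continuum in [8]. We bound variances through the Green's function and a Poincaré inequality, as in stochastic homogenization [9].

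The main difficulty is that the graph Laplacian need not be pointwise consistent in our range, and most vertices may have no labeled neighbor. It was pointed out in [7] that a central limit theorem for the walk is needed at such length scales. Related results cover percolation clusters [2], Poisson clouds of constant intensity [1], and much larger $\varepsilon$ [4]. We need a version that includes killing and is uniform in time, and we prove one by comparing quadratic forms.

Section 2 states the results. Section 3 studies the killed walk, Section 4 computes the bias and the fluctuations, and Section 5 proves the main theorems. We conclude in Section 6. The tools that we quote are collected in Appendix A.

## 2 Setting and Main Results

We use Model 1 of [7], with a binary label function.

**(A1)** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^3$ boundary. The sample $\Omega_n$ consists of $n$ independent points with a density $\rho\in C^2(\overline\Omega)$ that is positive on $\overline\Omega$. Sample points in a fixed open set $\widetilde\Omega\subset\Omega$ are labeled independently with probability $\beta$, and $\Gamma_n$ denotes the labeled set.

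**(A2)** The label of $x\in\Gamma_n$ is $g(x)$, where $g=1$ on $A$ and $g=-1$ elsewhere. Here $A\subset\subset\widetilde\Omega$ is a nonempty open set with $C^3$ boundary $\Sigma$.

**(A3)** The kernel $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, is at least $1$ on $[0,1]$, and vanishes on $[2,\infty)$.

**(A4)** As $n\to\infty$ we have $\varepsilon^2\ll\beta\ll1$. Moreover $n\varepsilon^d\gg\log n$ if $d\ge3$, and $n\varepsilon^2\gg\log^3n$ if $d=2$.

Let $u_n$ equal $g$ on $\Gamma_n$ and solve

$$
\sum_{y\in\Omega_n}\eta\Big(\frac{|x-y|}{\varepsilon}\Big)\big(u_n(x)-u_n(y)\big)=0,\qquad x\in\Omega_n\setminus\Gamma_n .
$$

On components without labels we set $u_n=0$. The classification error is

$$
R_n=\mathbb E\Big[\frac1n\,\#\{x\in\Omega_n: g(x)u_n(x)\le0\}\Big].
$$

### 2.1 The error formula

Let $\mathbf n$ be the outer unit normal of $A$, and let $H=\operatorname{div}\mathbf n$ be the sum of the principal curvatures of $\Sigma$. Define

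$$
J(y)=\frac{\eta(|y|)}{\int_{\mathbb R^d}\eta(|z|)\,dz},\qquad \sigma^2=\int y_1^2J(y)\,dy,\qquad \ell=\frac{\sigma\varepsilon}{\sqrt{2\beta}},
$$

$$
H_\rho=H+2\,\partial_{\mathbf n}\log\rho,\qquad k(x)=n\varepsilon^d\rho(x).
$$

Let $Y$ be the decaying fundamental solution of $1-\Delta$ on $\mathbb R^d$. For $d\le3$ put $c_d=\int Y(y)^2e^{-2|y_1|}\,dy$.

For $d\ge5$ put

$$
h_0=\sum_{j\ge1}J^{*j},\qquad \Theta(y)=y_1J(y),\qquad \chi=\Theta+h_0*\Theta,\qquad a=\|\chi\|_2,\qquad b=\frac{\sigma}{\sqrt2}\|h_0\|_2 .
$$

Both $h_0$ and $\chi$ are $O((1+|y|)^{2-d})$, and $\widehat\chi=\widehat\Theta/(1-\widehat J)$. Hence $a,b\in(0,\infty)$. For $0<\gamma<\infty$ let $S_\gamma$ be the random variable with

$$
\log\mathbb Ee^{i\tau S_\gamma}=-\gamma\int_{\mathbb R^d}\Big(1-\cos\frac{\tau\sigma h_0(y)}{\sqrt{2\gamma}}\Big)dy .
\tag{2.1}
$$

This is the sum of $\pm\sigma h_0(y)/\sqrt{2\gamma}$, with independent signs, over a Poisson process of intensity $\gamma$. Its variance is $b^2$. Set $S_0=0$, and let $S_\infty$ be centered Gaussian with variance $b^2$.

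Finally, let $Z$ be a standard Gaussian independent of these variables. With $k=k(x)$, define

$$
W_n(x)=\begin{cases}
\Big(\dfrac{c_d\,\ell^{2-d}}{n\beta\rho(x)}\Big)^{1/2}Z,&d=2,3,\\[3mm]
\dfrac{\varepsilon}{4\pi\sigma\sqrt k}\Big(\log\dfrac{\min\{k,\beta^{-1}\}}{\beta}\Big)^{1/2}Z,&d=4,\\[3mm]
\dfrac{\varepsilon}{\sqrt k}\,\big(aZ+S_{k\beta}\big),&d\ge5.
\end{cases}
\tag{2.2}
$$

In each case $W_n(x)$ is symmetric, and its $L^1$ and $L^2$ norms are comparable to $\varsigma$.

**Theorem 2.1 (Error formula).** *Assume (A1–4). Then*

$$
R_n=\int_\Sigma\mathbb E\Big|\frac{\ell^2}{2}H_\rho(x)+W_n(x)\Big|\,\rho(x)\,dS(x)+o(\ell^2+\varsigma).
$$

**Remark 2.2.** The function $H_\rho$ vanishes identically exactly when $\Sigma$ is a critical point of the weighted area $\int_\Sigma\rho^2\,dS$. This is the form of low-density separation that removes the leading bias. It never holds when $\rho$ is constant, because $\Sigma$ is compact.

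### 2.2 Lower bounds and non-monotonicity

Write $m=n\beta$, which is proportional to the expected number of labels. Let $\Lambda=1$ if $d\le3$, $\Lambda=\log(n/m)$ if $d=4$, and $\Lambda=(n/m)^{(d-4)/2}$ if $d\ge5$.

**Theorem 2.3 (Sharp rate).** *Assume (A1–4) and $H_\rho\not\equiv0$. Then $R_n\asymp\varepsilon^2/\beta+\varsigma$. In particular, there is $c>0$, independent of the sequences $\varepsilon$ and $\beta$, such that for large $n$*

$$
R_n\ge c\,(\Lambda/m)^{2/(d+2)} .
$$

*This order is attained by $\varepsilon=\sqrt\beta\,(\Lambda/m)^{1/(d+2)}$ whenever that choice satisfies (A4).*

For $d\ge4$ and a given number of labels, this lower bound grows with the amount of unlabeled data. The next theorem shows that labeled data can be harmful as well.

**Theorem 2.4 (More labels can hurt).** *Assume (A1–4), $d\ge5$ and $\beta\gg\varepsilon\sqrt{n\varepsilon^d}$. If $n\beta\varepsilon^d\to\gamma\in[0,\infty]$, then*

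$$
\frac{R_n}{\varsigma}\longrightarrow \mathcal R(\gamma):=\int_\Sigma\sqrt{\rho(x)}\;\mathbb E\big|aZ+S_{\gamma\rho(x)}\big|\,dS(x).
$$

*Moreover:*

1. *$\mathcal R(0)<\mathcal R(\gamma)<\mathcal R(4\gamma)<\mathcal R(\infty)$ for every $\gamma\in(0,\infty)$.*
2. *$\mathcal R(\infty)/\mathcal R(0)=\sqrt{1+b^2/a^2}$, and this ratio is unbounded over the kernels satisfying (A3).*

**Remark 2.5.** All values of $\gamma$ occur when $\log n\ll n\varepsilon^d\ll\varepsilon^{-2/3}$. For example, let $d\ge5$ and $n\varepsilon^d=\log^2n$. All the labeling rates $\beta=n^{-t}$ with $0<t<1/d$ then give the same error, including the leading constant. The much higher rate $\beta=1/\log n$ gives an error that is larger by the factor $\sqrt{1+b^2/a^2}$.

**Remark 2.6.** The reason is as follows. Near $\Sigma$ the slope of $u_n$ is proportional to $\sqrt\beta$. When the Green's function is square integrable, that is, when $d\ge5$, so is the standard deviation caused by the positions of the labels. The two effects cancel. If $n\beta\varepsilon^d$ is small, however, this variance comes from the rare event that a label is unusually close, and that event contributes little to the error. As labels are added, it becomes typical.

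## 3 The Killed Random Walk

We assume (A1–4) from now on. The constants $C,c>0$ depend only on the data in (A1–3) and may change between occurrences. Terms written $o(1)$ are deterministic. Unless stated otherwise, they are uniform in all points, parameters and good configurations.

### 3.1 A local model

Fix $x_0\in\Sigma$. Choose coordinates with origin $x_0$, unit of length $\varepsilon$, and $e_1=-\mathbf n(x_0)$. We keep the names $A,\Sigma,g$ for the rescaled objects, while $H$ and $H_\rho$ keep their original values. Set

$$
k=k(x_0),\qquad\lambda=\frac\ell\varepsilon=\frac{\sigma}{\sqrt{2\beta}},\qquad L=\frac{\lambda}{\sqrt\ell},\qquad s=\frac{\varsigma}{\ell}.
$$

Then $1\ll\lambda\ll L\ll1/\varepsilon$ and $s\to0$.

Let $\mathbb T$ be the torus obtained from the centered cube of side $4\operatorname{diam}(\Omega)/\varepsilon$. Differences of points of $\mathbb T$ are represented in this cube. Let $\zeta(y)$ be $\log(\rho(x_0+\varepsilon y)/\rho(x_0))$, multiplied by a standard cutoff that equals one on $B(0,2L)$ and vanishes outside $B(0,3L)$. Then

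$$
\zeta(0)=0,\qquad|\zeta|\le C\sqrt\ell,\qquad|\nabla\zeta|\le C\varepsilon,\qquad|\nabla^2\zeta|\le C\varepsilon/L.
\tag{3.1}
$$

For $\theta\in[0,1]$, the *local model* is a Poisson process $\mathcal X$ on $\mathbb T$ with intensity $ke^{\theta\zeta}$, whose points are labeled independently with probability $\beta$. Write $\Gamma$ and $U$ for the labeled and unlabeled points, and put

$$
\mu=\frac1k\sum_{y\in\mathcal X}\delta_y,\qquad\nu=\mu|_\Gamma,\qquad\deg=J*\mu,\qquad J_x=J(\cdot-x).
$$

Our estimates are expressed through the radial function

$$
\Phi(y)=e^{-c|y|/\lambda}\times\begin{cases}(1+|y|)^{2-d},&d\ge3,\\ \log\big(2+\frac{\lambda}{1+|y|}\big),&d=2.\end{cases}
$$

The constant $c$ in $\Phi$ may also decrease from line to line, so $\Phi$ absorbs powers of $1+|y|/\lambda$. Write $\Phi_0=\Phi(0)$. Direct computation and (A4) give

$$
\sum_{j\ge1}j^{-d/2}e^{-c\beta j-c|y|^2/j}\le C\Phi(y),\qquad s^2\asymp\frac{\beta}{k}\|\Phi\|_2^2,\qquad\Phi_0^3+\Phi_0^2\log n=o(k).
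\tag{3.2}
$$

The symbol $\sum_r$ always denotes a sum over $r=1,2,4,\dots$. We have

$$
\begin{gathered}
\sum_rr^{d-2}\Phi(r)\le C\Phi_0\log n,\qquad\sum_rr^{d-1}\Phi(r)\le C\lambda,\\
\sum_rr^{d-2}\Phi(r)^2\le C\Phi_0^3,\qquad\sum_rr^{d}\Phi(r)^2\le C\|\Phi\|_2^2 .
\end{gathered}
\tag{3.3}
$$

We compare the walk on the graph with the walk that has step density $J$ and a constant killing rate. Define

$$
\bar q_j=(1+\beta)^{-j}J^{*j},\qquad h=\sum_{j\ge1}\bar q_j,\qquad\bar{\mathcal L}f=(1+\beta)f-J*f .
$$

Then $\int h=1/\beta$, $\bar{\mathcal L}h=J$, and $\bar{\mathcal L}^{-1}f=(f+h*f)/(1+\beta)$. By Theorem A.1 and (3.2), $h\le C\Phi$.

Below, $\alpha(r)$ denotes a bounded function that is independent of $n$ and decreases to zero as $r\to\infty$. It may change from line to line. We write $Y_\lambda=\lambda^{-d}Y(\cdot/\lambda)$.

**Lemma 3.1.** *For $|y|\ge1$ we have $|h(y)-\beta^{-1}Y_\lambda(y)|\le(o(1)+\alpha(|y|))\Phi(y)$.*

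*Proof.* Let $N_t$ be the centered Gaussian density with covariance $\sigma^2tI$. Then $\beta^{-1}Y_\lambda=\int_0^\infty e^{-\beta t}N_t\,dt$. For $t\in[j-1,j]$ and $|y|\ge1$, (A.1) gives

$$
|\bar q_j(y)-e^{-\beta t}N_t(y)|\le(\alpha(j)+C\beta)j^{-d/2}.
$$

Both terms on the left are also at most $Cj^{-d/2}e^{-c\beta j-c|y|^2/j}$. For $j>|y|$, take the geometric mean of the two bounds and sum using (3.2). The terms with $j\le|y|$ contribute at most $C|y|e^{-c|y|}\le\alpha(|y|)\Phi(y)$. ∎

### 3.2 Estimates on the random graph

In the rest of this section we extend configurations periodically to $\mathbb R^d$. Choose $\delta\to0$ so slowly that $\delta\gg\sqrt\ell+\beta$ and $k\delta^{d+2}\gg\Phi_0\log n$. Partition $\mathbb T$ into congruent cubes $Q$ with side in $[\delta,2\delta]$. A configuration is *good* if it satisfies the following conditions.

- **(G1)** $|\mu(Q)-|Q||\le\delta|Q|$ and $\nu(Q)\le\delta|Q|$ for every $Q$.
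- **(G2)** $\nu(B(x,r))\le C\beta r^d+\delta/\Phi_0$ for all $x$ and all $r\ge1$.
- **(G3)** $\|h*\nu-1\|_\infty\le C\delta$.

We call a quantity *negligible* if it is $O(n^{-M})$ for every $M$.

**Lemma 3.2.** *Outside an event of negligible probability, $\mathcal X$ is good, and so is every configuration obtained from it by adding or deleting one point.*

*Proof.* By the Chernoff bound, (G1) fails for a given cube with probability at most $Ce^{-ck\delta^{d+2}}$. Similarly, (G2) fails for a given ball of radius at most the period with probability at most $e^{-ck\delta/\Phi_0}$. After increasing $C$, it suffices to check polynomially many such balls. Larger balls are covered by periodicity, since $\beta\varepsilon^{-d}\ge1$.

For fixed $x$, the Poisson sum $h*\nu(x)$ has mean $1+O(\sqrt\ell)$. Its variance and its summands are at most $C\Phi_0/k$. By Bernstein's inequality it lies within $\delta$ of $1$, except with probability $2e^{-ck\delta^2/\Phi_0}$. To pass from a grid of polynomial size to all $x$, write $(1+\beta)h*\nu=J*\nu+J*h*\nu$. The first term is $O(\delta)$ by (G1). The second has a polynomially bounded Lipschitz constant, because $J$ has bounded variation.

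Finally, one point changes the left sides of (G1) and (G2) by at most $1/k$ per period, and that of (G3) by at most $C\Phi_0/k$. The same argument with half the tolerances therefore covers the modified configurations. ∎

Let $J^\sharp(y)$ be the oscillation of $J$ on $B(y,4\sqrt d\,\delta)$. It is bounded and supported in $B(0,3)$, and $\int J^\sharp\le C\delta$ because $\eta$ is monotone. Using this with (G1), and integrating (G2) over the level sets of $\Phi$, we find that good configurations satisfy

$$
\deg=1+O(\delta),\qquad\sup_x\int\Phi(w-x)\,\nu(dw)\le C.
\tag{3.4}
$$

### 3.3 A local limit theorem

For $x,z\in\mathbb R^d$ let $q_1(x,z)=J(x-z)$, and for $j\ge2$ let

$$
q_j(x,z)=\int_{U^{j-1}}J(x-y_1)J(y_1-y_2)\cdots J(y_{j-1}-z)\prod_{i=1}^{j-1}\frac{\mu(dy_i)}{\deg(y_i)} .
$$

Thus $q_j(x,z)\mu(dz)/\deg(x)$ is the probability that the walk from $x$ is at $z$ after $j$ steps without meeting a label in between. For $x,z\in\mathbb T$, let $G(x,z)$ be the sum of $q_j(x,\cdot)$ over all $j\ge1$ and all periodic copies of $z$.

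**Theorem 3.3.** *For good configurations, uniformly in $j\ge1$ and $x,z\in\mathbb R^d$,*

$$
|q_j(x,z)-\bar q_j(z-x)|\le o(1)\,j^{-d/2}e^{-c\beta j-c|z-x|^2/j}.
\tag{3.5}
$$

*Consequently, for all $x,z\in\mathbb T$,*

$$
|G(x,z)-h(z-x)|\le o(1)\,\Phi(z-x).
\tag{3.6}
$$

*Proof.* The proof has five steps.

**1. Passing to $L^2(\mathbb R^d)$.** We use a cellwise transport map, as in [6]. Let $T$ map each cube $Q$ to $U\cap Q$, with preimages of equal volume. By (G1), $T$ pushes $\varpi\,dx$ forward to $\mu|_U$, for a piecewise constant function $\varpi=1+O(\delta)$. Put

$$
\tilde J(x,y)=J(Tx-Ty)\varpi(x)\varpi(y),\qquad\mathsf m=\varpi\cdot(\deg\circ T),\qquad V=\varpi\cdot((J*\nu)\circ T).
$$

Then $\mathsf m=\int\tilde J(\cdot,y)\,dy+V=1+O(\delta)$. The operator $Pf=\mathsf m^{-1}\int\tilde J(\cdot,y)f(y)\,dy$ is self-adjoint on $L^2(\mathsf m\,dx)$. With $f_z=(J_z/\deg)\circ T$ we have

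$$
q_{j+2}(x,z)=\langle f_x,P^jf_z\rangle_{\mathsf m},\qquad\|f_z-J_z\|_2=o(1).
\tag{3.7}
$$

Let $\bar Pf=(1+\beta)^{-1}J*f$ and $B=\mathsf m(I-P)$. The operator $B$ is symmetric on $L^2(dx)$, and

$$
\langle Bf,f\rangle=\frac12\iint\tilde J(x,y)(f(x)-f(y))^2\,dx\,dy+\int Vf^2 .
$$

**2. Comparing the forms.** Write $\mathcal E_0(f)=\langle f-J*f,f\rangle$ and $\bar{\mathcal E}(f)=\mathcal E_0(f)+\beta\|f\|_2^2$. Since $1-\widehat J(\xi)\asymp\min\{|\xi|^2,1\}$, we have $\|f(\cdot+z)-f\|_2^2\le C\mathcal E_0(f)$ for $|z|\le3$. Also $|\tilde J(x,y)-J(x-y)|\le C(J^\sharp+\delta J)(x-y)$. Therefore

$$
\frac12\iint\tilde J(x,y)(f(x)-f(y))^2\,dx\,dy=(1+O(\delta))\,\mathcal E_0(f).
\tag{3.8}
$$

To treat $V$, let $\psi=\bar{\mathcal L}^{-1}(V-\beta)$. We have $\bar{\mathcal L}^{-1}(J*\nu-\beta)=h*\nu-1$ and $|V-J*\nu|\le C(J^\sharp+\delta J)*\nu$. Hence (G1) and (G3) give $\|\psi\|_\infty\le C\delta$.

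Let $\varphi$ be any function bounded above and below by positive constants. The inequality

$$
2f(x)f(y)\le f(x)^2\frac{\varphi(y)}{\varphi(x)}+f(y)^2\frac{\varphi(x)}{\varphi(y)}
$$

gives the classical ground state bound $\bar{\mathcal E}(f)\ge\int f^2\,\bar{\mathcal L}\varphi/\varphi$. Taking $\varphi=1\pm\delta^{-1/2}\psi$, we obtain

$$
\pm\int(V-\beta)f^2\le\sqrt\delta\,\bar{\mathcal E}(f)+C\sqrt\delta\int(V+\beta)f^2 .
$$

The upper sign shows that $\int Vf^2\le C\bar{\mathcal E}(f)$. Both signs, together with (3.8), then give

$$
|\langle(B-\bar{\mathcal L})f,f\rangle|\le C\sqrt\delta\,\bar{\mathcal E}(f).
\tag{3.9}
$$

Since $\inf\widehat J>-1$, the spectra of $P$ and $\bar P$ lie in $[-1+c,1-c\beta]$. By the spectral theorem,

$$
\bar{\mathcal E}(P^if)\le\frac{C}{i+1}\|f\|_2^2,\qquad\|P^{i+1}-P^i\|_{2\to2}\le\frac{C}{i+1},
\tag{3.10}
$$

and the same bounds hold for $\bar P$.

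**3. An upper bound.** The kernel of $P$ is dominated by that of the Markov operator $P_0f=(\mathsf m-V)^{-1}\int\tilde J(\cdot,y)f(y)\,dy$. In this step we use norms with respect to $(\mathsf m-V)\,dx$. By (3.8), the spectrum of $P_0$ lies in $[-1+c,1]$, and $\|f\|_2^2-\|P_0f\|_2^2\ge c\,\mathcal E_0(f)$.

We follow Nash [17]. Splitting the Fourier integral at $|\xi|=r\le1$ gives

$$
\|f\|_2^2\le Cr^d\|f\|_1^2+Cr^{-2}\big(\|f\|_2^2-\|P_0f\|_2^2\big).
$$

Let $\|f\|_1\le1$. The numbers $a_j=\|P_0^jf\|_2^2$, $j\ge1$, are bounded, and the choice $r=ca_j^{1/d}$ yields $a_j-a_{j+1}\ge ca_j^{1+2/d}$. Hence $a_j\le Cj^{-d/2}$, and the kernel of $P_0^j$ is at most $Cj^{-d/2}$. Theorem A.1 adds the factor $e^{-c|z-x|^2/j}$.

Splitting $P^j$ into three comparable powers, and using the spectral gap on the middle one, also bounds its kernel by $Cj^{-d/2}e^{-c\beta j}$. The geometric mean of these two bounds and (3.7) give

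$$
q_j(x,z)+\bar q_j(z-x)\le Cj^{-d/2}e^{-c\beta j-c|z-x|^2/j}.
\tag{3.11}
$$

**4. Comparing the semigroups.** We have $P^j-\bar P^j=\sum_{i<j}P^i(P-\bar P)\bar P^{j-1-i}$ and

$$
P-\bar P=\mathsf m^{-1}(\bar{\mathcal L}-B)+\Big(1-\frac{1+\beta}{\mathsf m}\Big)(I-\bar P).
$$

By polarization of (3.9), and by (3.10), the first term contributes at most $C\sqrt\delta\sum_{i<j}((i+1)(j-i))^{-1/2}\le C\sqrt\delta$ to the operator norm. The multiplier in the second term is $O(\delta)$. For $i\le j/2$ we apply (3.10) to $\bar P$. For $i>j/2$ we sum by parts and apply (3.10) to $P$. Each range contributes $O(\delta)$, so

$$
\sup_j\|P^j-\bar P^j\|_{2\to2}\le C\sqrt\delta .
\tag{3.12}
$$

**5. Pointwise comparison.** We claim that

$$
\sup_{z,\;j\ge0}\,(1+j)^{d/4}\|P^jf_z-\bar P^jJ_z\|_2=o(1).
\tag{3.13}
$$

Fix $\kappa\in(0,1/2)$. For $j\le1/\kappa$ the expression is $o(1)$ by (3.7) and (3.12). For $\beta j\ge\kappa^{-1/2}$ it is at most $Ce^{-c/\sqrt\kappa}$ by (3.11). For the other $j$, let $i=\lfloor\kappa j\rfloor$ and $f=P^if_z-\bar P^iJ_z$, and write

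$$
P^jf_z-\bar P^jJ_z=(P^{j-i}-\bar P^{j-i})P^if_z+\bar P^{j-i}f .
$$

The first term has norm at most $C\sqrt\delta(\kappa j)^{-d/4}$. By (3.11) and (G2), the mass lost in $i$ steps is

$$
\int(f_z-P^if_z)\,\mathsf m\,dx=\sum_{l=2}^{i+1}\int q_l(w,z)\,\nu(dw)\le C\beta i+\frac{C\delta}{\Phi_0}\sum_{l\ge1}l^{-d/2}e^{-c\beta l}\le C(\sqrt\kappa+\delta).
$$

Hence $|\int f|\le C(\sqrt\kappa+\delta)$. Step 3 also gives $\|f\|_1\le C$ and $\int|y-z||f(y)|\,dy\le C\sqrt i$. Thus

$$
|\widehat f(\xi)|\le C\big(\sqrt\kappa+\delta+\sqrt{\kappa j}\,\min\{|\xi|,1\}\big).
$$

Now $\widehat J\in L^2$ and $|\widehat J(\xi)|\le e^{-c\min\{|\xi|^2,1\}}$. Plancherel's theorem therefore gives $\|\bar P^{j-i}f\|_2\le C(\sqrt\kappa+\delta)j^{-d/4}$. Letting $n\to\infty$ and then $\kappa\to0$ proves (3.13).

Split the power of $P$ in (3.7) evenly between the two sides and apply (3.13). This gives $|q_j-\bar q_j|\le o(1)j^{-d/2}$, and the geometric mean with (3.11) is (3.5). Summing over $j$ gives (3.6). Indeed, the other periodic copies of $z$ contribute at most $C\varepsilon^{d-2}e^{-c/\ell}$, which is $o(1)\Phi(z-x)$ once the constant in $\Phi$ is decreased. ∎

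## 4 Bias and Fluctuations

We remain in the local model. Let $\mathcal Lf(y)=\int J_y\,(f(y)-f)\,d\mu$. Let $u$ solve $\mathcal Lu=0$ on $U$ and $u=g$ on $\Gamma$, with $u=0$ on components without labels. For $x\in\mathbb T$ define

$$
F(x)=\frac1{\deg(x)}\int J_xu\,d\mu=\frac1{\deg(x)}\int G(x,w)g(w)\,\nu(dw),
\tag{4.1}
$$

with $F(x)=0$ if $\deg(x)=0$. The second equality is the random walk representation of $u$. Note that $F=u$ on $U$.

We always have $|F|\le1$, and $G(x,w)\le k\deg(x)$ for $w\in\Gamma$. Also $k$, $|\mathbb T|$ and the moments of $\#\mathcal X$ are polynomially bounded in $n$. By Lemma 3.2, configurations that are not good make a negligible contribution to every expectation below. We omit these contributions.

### 4.1 The effect of one vertex

All configurations in this subsection are good, and we use only that $|g|\le1$.

The function $G_x=\mathbf 1_U\,G(x,\cdot)/\deg$ vanishes on $\Gamma$ and solves $\mathcal LG_x=J_x$ on $U$. Hence

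$$
\int J_xf\,d\mu=\int G_x\,\mathcal Lf\,d\mu\qquad\text{whenever }f=0\text{ on }\Gamma .
\tag{4.2}
$$

Define the local energy and the local oscillation by

$$
\mathcal E(f;E)=\int_E\int J(y-z)(f(y)-f(z))^2\mu(dz)\mu(dy),\qquad\omega(f,z)=\min_{t\in\mathbb R}\|f-t\|_{L^2(B(z,4),\mu)} .
$$

Cover $B(z,4)$ by a grid of cubes of diameter $1/2$. Each has $\mu$-measure comparable to one, and $J\ge c$ between points of equal or adjacent cubes. Chaining through these cubes gives $\omega(f,z)^2\le C\mathcal E(f;B(z,5))$. Consequently

$$
\int_E\omega(f,z)^2\,(dz+\mu(dz))\le C\mathcal E(f;E+B(0,5)).
\tag{4.3}
$$

**Lemma 4.1.** *Let $r\ge1$, $|t|\le1$ and $\mathcal A_r=\{z:r\le1+|z-x|<2r\}$. Then*

$$
\mathcal E(u;B(x,r))\le C\nu(B(x,6r))+\frac C{r^2}\int_{U\cap B(x,6r)}(u-t)^2d\mu\le Cr^{d-2}\Big(1+\frac r\lambda\Big)^2,
\tag{4.4}
$$

$$
\int_{\mathcal A_r}\omega(G_x,z)^2\,\mu(dz)\le Cr^{d-2}\Phi(r)^2 .
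\tag{4.5}
$$

*Proof.* For any $f$ and any cutoff $\vartheta$, we have the Caccioppoli identity

$$
\mathcal E(\vartheta f;\mathbb T)=2\int\vartheta^2f\,\mathcal Lf\,d\mu+\iint J(y-z)f(y)f(z)(\vartheta(y)-\vartheta(z))^2\,\mu(dy)\mu(dz).
$$

Take $f=u-t$. Let $\vartheta$ be $1/r$-Lipschitz, equal to one on $B(x,r+2)$, and zero outside $B(x,2r+2)$. Since $f\mathcal Lf$ is bounded and vanishes on $U$, we obtain the first inequality in (4.4). The second follows from (G1) and (G2).

For $r\le100$, (4.5) follows from $G_x\le C\Phi(\cdot-x)$. For larger $r$, take $f=G_x$ and a $C/r$-Lipschitz cutoff that equals one on $\mathcal A_r+B(0,7)$ and is supported in $\{r/2\le|z-x|\le4r\}$. On this set $G_x\mathcal LG_x=0$, so the identity and (4.3) give (4.5). ∎

Now add a vertex $z$, and mark quantities of the new configuration with $+$. Extend the old solution by $u(z)=g(z)$ if $z$ is labeled, and by $u(z)=F(z)$ otherwise. Put $\phi=u(z)-u$ and $\phi^+=u^+(z)-u^+$, and let $\|\cdot\|_z$ be the norm of $L^2(J_z\mu^+)$. If $z$ is unlabeled, both $\phi$ and $\phi^+$ have mean zero for $J_z\mu^+$.

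**Lemma 4.2.** *We have $\|\phi^+-\phi\|_z\le C\Phi_0k^{-1}\|\phi^+\|_z$, and*

$$
k\deg^+(x)\big(F^+(x)-F(x)\big)=J(z-x)\big(u(z)-F(x)\big)+\int G_x^+J_z\,\phi\,d\mu .
\tag{4.6}
$$

*Proof.* The function $u^+-u$ vanishes on $\Gamma^+$ and satisfies $\mathcal L^+(u^+-u)=J_z\phi/k$ on $U^+$. At an unlabeled $z$, both sides of this equation are zero. Moreover,

$$
\deg^+(x)(F^+(x)-F(x))=\int J_x(u^+-u)\,d\mu^++\frac1kJ(z-x)(u(z)-F(x)).
$$

Now (4.2) gives (4.6).

Consider the operator that sends $f$ to the solution of $\mathcal L^+v=J_zf$ on $U^+$ with $v=0$ on $\Gamma^+$. It is symmetric on $L^2(J_z\mu^+)$, preserves positivity, and maps $1$ to $G_z^+\le C\Phi_0$. Its norm is therefore at most $C\Phi_0$, so $\|u^+-u\|_z\le C\Phi_0k^{-1}\|\phi\|_z$. The number $u^+(z)-u(z)$ is either zero or the $J_z\mu^+$-average of $u^+-u$. Hence $\|\phi^+-\phi\|_z\le C\Phi_0k^{-1}\|\phi\|_z$. Since $\Phi_0=o(k)$, we may replace $\phi$ by $\phi^+$ on the right. ∎

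For a Lipschitz function $f$, define

$$
\mathcal D_x(f)=\sum_{z\in\mathcal X}f(z)\big(F(x;\mathcal X)-F(x;\mathcal X\setminus\{z\})\big).
$$

By (A.4), $\mathbb E\mathcal D_x(f)$ is the derivative of $\mathbb EF(x)$ when the logarithm of the intensity changes at rate $f$.

**Lemma 4.3.** *We have $\deg(x)\mathcal D_x(f)=\mathcal I_x(f)+O(|f(x)|)+o(\lambda)\operatorname{Lip}f$, where*

$$
\mathcal I_x(f)=\iint G_x(y)J(z-y)(f(z)-f(y))(u(z)-u(y))\,\mu(dz)\mu(dy).
$$

*The part of $\mathcal I_x(f)$ with $y\in\mathcal A_r$ is at most $Cr^{d-1}\Phi(r)\operatorname{Lip}f$ in absolute value. In particular, $|\mathcal D_x(f)|\le C(|f(x)|+\lambda\operatorname{Lip}f)$.*

*Proof.* Apply (4.6) with $\mathcal X$ as the larger configuration, and integrate against $f(z)\mu(dz)$. The first term contributes $O(|f(x)|+\operatorname{Lip}f)$.

In the second term we replace $\phi$ by $\phi^+$. If $z$ is labeled, this costs at most $C\Phi_0k^{-1}\Phi(z-x)$. If $z$ is unlabeled, we may subtract a constant from $G_x$, so the cost is at most $C\Phi_0k^{-1}\omega(G_x,z)\omega(u,z)$. By (3.4), Lemma 4.1 and the Cauchy–Schwarz inequality on each $\mathcal A_r$, the total cost is at most

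$$
\frac{C\Phi_0}{k}\big(|f(x)|+\lambda\operatorname{Lip}f\big)\Big(1+\sum_rr^{d-2}\Phi(r)\Big)=o(1)\big(|f(x)|+\lambda\operatorname{Lip}f\big).
$$

What remains is $\iint G_x(y)J(z-y)f(z)(u(z)-u(y))\,d\mu\,d\mu$. This equals $\mathcal I_x(f)$, because $G_x\mathcal Lu=0$. The bound on $\mathcal A_r$ follows from (4.4) and the Cauchy–Schwarz inequality, and (3.3) sums these bounds. ∎

### 4.2 The mean and the variance

Let $\bar u_\theta(x)=\mathbb EF(x)$ and $\Upsilon(y)=\operatorname{sgn}(y_1)(1-e^{-|y_1|})$. The formula $Y(y)=\int_0^\infty e^{-t}(4\pi t)^{-d/2}e^{-|y|^2/4t}dt$ gives

$$
\int_{\{y_1=t\}}Y\,dS=\tfrac12e^{-|t|},\qquad\int_{\{y_1=0\}}y_2^2\,Y\,dS=\tfrac12 .
\tag{4.7}
$$

**Lemma 4.4.** *The function $\bar u_\theta$ is $C/\lambda$-Lipschitz. For each fixed $M$, almost everywhere in $B(0,M\lambda)$,*

$$
\lambda\nabla\bar u_\theta(x)=e^{-|x_1|/\lambda}e_1+o(1).
\tag{4.8}
$$

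*Also $\bar u_0(0)=-\frac\ell2H(x_0)+o(\ell)$ and $\bar u_\theta(0)=O(\ell)$. In particular, $\bar u_\theta(\lambda\,\cdot)\to\Upsilon$ locally uniformly.*

*Proof.* By (4.1) and the Mecke formula (A.2), $\bar u_\theta(x)=\int K_\theta(x,w)g(w)\,dw$. Here

$$
K_\theta(x,w)=\beta e^{\theta\zeta(w)}\,\mathbb E\big[G^+(x,w)/\deg^+(x)\big],
$$

where a labeled vertex is added at $w$. Theorem 3.3 and Lemma 3.1 give $|K_\theta(x,w)-Y_\lambda(w-x)|\le\Psi(|w-x|)$, with

$$
\Psi(r)=\beta(o(1)+\alpha(r))\Phi(r)+Y_\lambda(r)\mathbf 1_{r\le1}.
$$

This function is non-increasing and satisfies

$$
\int_0^\infty\Psi\,r^{d-2}dr=o(1/\lambda),\qquad\int_0^\infty\Psi\,r^{d}\,dr=o(\lambda).
\tag{4.9}
$$

Moving $x$ to $x+v$ has the same effect as replacing $\zeta$ and $g$ by $\zeta(\cdot+v)$ and $g(\cdot+v)$. By Lemma 4.3 and (3.1), translating $\zeta$ changes the mean by at most $C\varepsilon|v|=o(|v|/\lambda)$. Translating $g$ changes it by $\int K_\theta(x,w)(g(w+v)-g(w))\,dw$.

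The area of $\Sigma$ in any ball of radius $r$ is at most $Cr^{d-1}$. So replacing $K_\theta$ by $Y_\lambda$ in the last integral costs at most

$$
2|v|\sup_{x'}\int_\Sigma\Psi(|w-x'|)\,dS(w)=o(|v|/\lambda).
$$

It follows that

$$
\nabla\bar u_\theta(x)=-2\int_\Sigma Y_\lambda(w-x)\,\mathbf n(w)\,dS(w)+o(1/\lambda).
$$

The area bound shows that this is $O(1/\lambda)$. The surface $\Sigma/\lambda$ converges locally in $C^1$ to $\{y_1=0\}$, and the area bound controls the singularity and the tail of $Y$. So (4.7) gives (4.8).

When $\theta=0$ the law of $\mathcal X$ is invariant under $y\mapsto-y$, so $K_0(0,\cdot)$ is even. Hence

$$
\bar u_0(0)=\int K_0(0,w)(g(w)-\operatorname{sgn}w_1)\,dw .
$$

The integrand is supported in $\{|w_1|\le C\varepsilon|w|^2\}$, which meets the sphere of radius $r$ in area at most $C\varepsilon r^d$. By (4.9), replacing $K_0$ by $Y_\lambda$ costs $o(\ell)$.

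Near the origin, $A/\lambda$ is the set $\{y_1>\frac\ell2\sum_{i\ge2}\kappa_iy_i^2+O(\ell^2|y|^3)\}$ in principal coordinates, where $\sum\kappa_i=H(x_0)$. By dominated convergence and (4.7), the integral equals $-\frac\ell2H(x_0)+o(\ell)$. Finally, $\partial_\theta\bar u_\theta(0)=\mathbb E\mathcal D_0(\zeta)=O(\ell)$ by Lemma 4.3. ∎

Write $\Delta_z^\Gamma$ and $\Delta_z^U$ for the increments caused by adding a labeled or an unlabeled vertex at $z$. Then $F^\circ(x)=F(x)+\Delta_x^UF(x)$ is the value of the solution at an unlabeled vertex inserted at $x$.

**Lemma 4.5.** *We have $\mathbb E|F^\circ(x)-\bar u_\theta(x)|^2\le Cs^2$ and $\mathbb E|F^\circ(x)-F(x)|^2=o(s^2)$. For $r\ge1$,*

$$
\mathbb E\,\omega(u,x)^2\le C(\beta+s^2),\qquad\mathbb E\int_{B(x,r)}\omega(u,z)^2dz\le C(\beta r^d+s^2r^{d-2}).
\tag{4.10}
$$

*Proof.* Let $v=\sup_x\mathbb E|F^\circ(x)-\bar u_\theta(x)|^2$, which is finite. Apply (4.4) with $t=\bar u_\theta(x)$ and take expectations. The Mecke formula and the Lipschitz bound on $\bar u_\theta$ give (4.10) with $v$ in place of $s^2$.

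Since $|F(z)-F(x)|\le C\omega(u,z)$ for $|z-x|\le2$, (4.6) gives

$$
k|\Delta_z^\Gamma F(x)|\le C\Phi(z-x),\qquad k|\Delta_z^UF(x)|\le C\Phi(z-x)\,\omega(u,z).
\tag{4.11}
$$

By the Poincaré inequality (A.3), together with (3.2) and (3.3),

$$
\operatorname{Var}F(x)\le\frac{C\beta}{k}\|\Phi\|_2^2+\frac Ck\sum_r\Phi(r)^2(\beta r^d+vr^{d-2})\le Cs^2+o(1)v .
$$

Also $\mathbb E|\Delta_x^UF(x)|^2\le C\Phi_0^2k^{-2}(\beta+v)=o(s^2+v)$. Hence $v\le Cs^2+o(1)v$, and all the claims follow. ∎

### 4.3 The weighted curvature

**Lemma 4.6.** *We have $\bar u_1(0)=-\frac\ell2H_\rho(x_0)+o(\ell)$.*

*Proof.* Write $\nabla\zeta(0)=\varepsilon\mathbf b$, so that $\mathbf b_1=-\partial_{\mathbf n}\log\rho(x_0)$. By Lemmas 4.3 and 4.4, it suffices to prove that $\mathbb E\mathcal I_0(\zeta)=\ell\mathbf b_1+o(\ell)$, uniformly in $\theta$.

Fix a small $\kappa>0$. Choose $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $0\le\psi\le Y$ and $\psi=Y$ on $\{\kappa\le|y|\le1/\kappa\}$. Put $\psi_\lambda=\lambda^{-d}\psi(\cdot/\lambda)$ and $\Theta_{\mathbf b}(y)=(\mathbf b\cdot y)J(y)$.

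By the bound on $\mathcal A_r$ in Lemma 4.3, the region where $|y|/\lambda\notin[\kappa,1/\kappa]$ contributes $O(\sqrt\kappa\,\ell)$ to $\mathcal I_0(\zeta)$. This remains true with $\beta^{-1}\psi_\lambda$ in place of $G_0$. So (3.1), Lemma 3.1 and (3.6) give

$$
\mathcal I_0(\zeta)=\frac\varepsilon\beta\int_U\int\psi_\lambda(y)\Theta_{\mathbf b}(z-y)(u(z)-u(y))\,\mu(dz)\mu(dy)+O(\sqrt\kappa\,\ell)+o(\ell).
$$

From here on, constants other than the one in $O(\sqrt\kappa\,\ell)$ may depend on $\psi$. By (G2), labeled points $z$ contribute $O(\varepsilon)=o(\ell)$.

We rewrite the remaining integral over $U\times U$ using the map $T$ of Theorem 3.3, and set $\tilde u=u\circ T$. By (4.3) and (4.4),

$$
\iint_{|y|\le C\lambda,\ |z-y|\le3}|\tilde u(z)-\tilde u(y)|^2\,dz\,dy\le C\lambda^{d-2}.
$$

On the same set, the difference between $\psi_\lambda(Ty)\Theta_{\mathbf b}(Tz-Ty)\varpi(y)\varpi(z)$ and $\psi_\lambda(y)\Theta_{\mathbf b}(z-y)$ has $L^2$ norm $o(\lambda^{-d/2})$. Replacing the first kernel by the second thus costs $o(\varepsilon/(\beta\lambda))=o(\ell)$.

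Since $\int\Theta_{\mathbf b}=0$ and $\Theta_{\mathbf b}*\psi_\lambda=-\sigma^2\mathbf b\cdot\nabla\psi_\lambda+O(\lambda^{-d-2})$, we are left with

$$
\frac\varepsilon\beta\int\tilde u\,(\Theta_{\mathbf b}*\psi_\lambda)\,dz=-2\ell\int\tilde u(\lambda y)\,\mathbf b\cdot\nabla\psi(y)\,dy+o(\ell).
$$

By Lemmas 4.4 and 4.5 and the Mecke formula, $\mathbb E\int_{\operatorname{supp}\psi}|\tilde u(\lambda y)-\Upsilon(y)|\,dy\to0$. The expectation of the last display is therefore $2\ell\mathbf b_1\int\psi e^{-|y_1|}dy+o(\ell)$. Let $\kappa\to0$, and note that $\int Ye^{-|y_1|}dy=1/2$ by (4.7). ∎

### 4.4 The law of the fluctuations

**Lemma 4.7.** *Let $\theta=1$ and $|x|\le M\lambda s$, with $M$ fixed. Then the characteristic functions of $(F^\circ(x)-\bar u_1(x))/s$ and $W_n(x_0)/\varsigma$ differ by $o(1)$ at each fixed argument.*

*Proof.* Define $f_\Gamma(y)=h(y)\operatorname{sgn}(y_1)e^{-|y_1|/\lambda}$. Let $f_U=\chi/\lambda$ if $d\ge5$, and $f_U=0$ otherwise. Let $I$ be the random variable

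$$
\frac1k\sum_{z\in\Gamma}f_\Gamma(z-x)+\frac1k\sum_{z\in U}f_U(z-x)
$$

minus its mean. We first show that $F(x)-\bar u_1(x)=I+o(s)$ in $L^2$. By (A.3) and (3.2), this follows from

$$
\int\mathbb E|k\Delta_z^\Gamma F(x)-f_\Gamma(z-x)|^2dz=o(\|\Phi\|_2^2),
\tag{4.12}
$$

$$
\int\mathbb E|k\Delta_z^UF(x)-f_U(z-x)|^2dz=o(\beta\|\Phi\|_2^2).
\tag{4.13}
$$

**1. A labeled vertex.** Since $G^+(x,z)=J(z-x)+\int G_x^+J_z\,d\mu$, the right side of (4.6) equals

$$
G^+(x,z)(g(z)-F(z))+O\big(\Phi(z-x)\,\omega(u,z)\big).
$$

By (3.6) and Lemma 4.5, it follows that in $L^2$

$$
k\Delta_z^\Gamma F(x)=h(z-x)(g(z)-\bar u_1(z))+o(\Phi(z-x)).
$$

Put $y=z-x$. Since $|x|=o(\lambda)$ and $\Phi$ decays exponentially on the scale $\lambda$, Lemma 4.4 lets us replace $\bar u_1(z)$ by $\Upsilon(y/\lambda)$.

Next, $g(x+y)=\operatorname{sgn}y_1$ outside the set $\{|y_1|\le C|x|+C\varepsilon|y|^2\}$. The integral of $\Phi^2$ over this set is at most

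$$
C\int\Phi(y)^2\Big(\frac{|x|}{|y|}+\varepsilon|y|\Big)dy\le C|x|\,\|\Phi\|_2+C\ell\|\Phi\|_2^2 .
$$

Here we used that $\int\Phi^2/|y|$ has order $\lambda$, $\log\lambda$ and $1$ for $d=2$, $d=3$ and $d\ge4$, respectively. Since $|x|\le CM\|\Phi\|_2/\sqrt k$, this proves (4.12).

**2. An unlabeled vertex, $d\le4$.** Let $|z-x|\ge4$. In (4.6) we may subtract the constant $\beta^{-1}Y_\lambda(z-x)$ from $G_x^+$. Use (3.6), Lemma 3.1, the bound $|\nabla Y_\lambda(y)|\le C\beta(|y|^{-1}+\lambda^{-1})\Phi(y)$ for $|y|\ge1$, and $\nu(B(z,2))=o(1)$. They give

$$
k|\Delta_z^UF(x)|\le\big(o(1)+\alpha(|z-x|)\big)\Phi(z-x)\,\omega(u,z).
$$

By (4.11) this also holds for $|z-x|<4$. By (4.10), the left side of (4.13) is then at most

$$
C\beta\sum_r(o(1)+\alpha(r))^2\Phi(r)^2r^d+C\Phi_0^3s^2 .
$$

This is $o(\beta\|\Phi\|_2^2)$, because $\Phi_0=o(\|\Phi\|_2)$ when $d\le4$, and $\Phi_0^3=o(k)$.

**3. An unlabeled vertex, $d\ge5$.** Now $\|\Phi\|_2\asymp1$, $\lambda s\to0$, and $h\to h_0$ uniformly and in $L^2$. By (4.10) and (4.11), the region $|z-x|\ge M'$ contributes at most $C\beta/M'+o(\beta)$ to (4.13).

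Let $|z-x|\le M'$. By (4.8), Lemma 4.5 and the Mecke formula,

$$
\mathbb E|\lambda(F(z)-F(x))-(z_1-x_1)|^2+\mathbb E\int_{U\cap B(z,2)}|\lambda\phi(y)-(z_1-y_1)|^2\mu(dy)=o(1).
$$

Insert this into (4.6), recall that $G_x^+$ vanishes on the labels, and use (3.6) and (G1). In $L^2$ we obtain

$$
\lambda k\Delta_z^UF(x)=\Theta(z-x)+\int h_0(y-x)\Theta(z-y)\,dy+o(1)=\chi(z-x)+o(1).
$$

Letting $M'\to\infty$ proves (4.13).

**4. The law of $I$.** The variance of $I/s$ is bounded, $f_\Gamma$ and $f_U$ are odd, and both $e^\zeta$ and $1-\beta$ are $1+o(1)$. Hence

$$
\log\mathbb Ee^{i\tau I/s}=-k\beta\int\Big(1-\cos\frac{\tau f_\Gamma}{ks}\Big)dy-k\int\Big(1-\cos\frac{\tau f_U}{ks}\Big)dy+o(1).
\tag{4.14}
$$

Changing $|f_\Gamma|$ by $\kappa\|\Phi\|_2$ in $L^2$, where $\kappa\le1$, changes this expression by $O(\kappa)$.

*Let $d\le3$.* The ball $B(0,\kappa\lambda)$ carries a fraction of $\|\Phi\|_2^2$ that tends to zero with $\kappa$. Outside it, $|f_\Gamma|/(ks)\le C_\kappa k^{-1/2}$. So we may replace $1-\cos t$ by $t^2/2$. By Lemma 3.1, $\|f_\Gamma\|_2^2=(c_d+o(1))\beta^{-2}\lambda^{-d}$. Thus $\ell I$ is asymptotically Gaussian with variance $c_d\ell^2/(k\beta\lambda^d)$, as in (2.2).

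*Let $d=4$,* so that $(ks)^2\asymp k\beta\log\lambda$. Put $r_*=\max\{1,(k\beta)^{-1/4}\}$. The ball $B(0,r_*)$ contributes to (4.14) at most

$$
\frac{C}{\log\lambda}+C\int_{|y|\le1}\min\Big\{1,\frac{1}{|y|^4\log\lambda}\Big\}dy=o(1).
$$

Outside this ball, $|f_\Gamma|/(ks)\le C/\sqrt{\log\lambda}$. Since $Y(y)\sim(4\pi^2|y|^2)^{-1}$ as $y\to0$, Lemma 3.1 gives

$$
\int_{|y|\ge r_*}f_\Gamma^2\,dy=\frac{\log(\lambda/r_*)}{2\pi^2\sigma^4}+o(\log\lambda).
$$

Multiplying by $\ell^2\beta/k$, and using $(\lambda/r_*)^4\asymp\min\{k,\beta^{-1}\}/\beta$, gives the Gaussian variance in (2.2).

*Let $d\ge5$.* We may replace $|f_\Gamma|$ by $h_0$. Since

$$
\frac1{ks}=\frac{\varepsilon}{\varsigma\sqrt k}\cdot\frac{\sigma}{\sqrt{2k\beta}},
$$

the first term of (4.14) becomes the exponent of $\varepsilon S_{k\beta}/(\varsigma\sqrt k)$. Since $|f_U|/(ks)\le C/\sqrt k$, the second term is $-\tau^2a^2\varepsilon^2/(2k\varsigma^2)+o(1)$. This again matches (2.2).

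Finally, Lemma 4.5 allows us to replace $F$ by $F^\circ$. ∎

## 5 Proofs of the Main Results

### 5.1 The error formula

*Proof of Theorem 2.1.* Insert an unlabeled vertex at $x$ into a sample of size $n-1$, and let $\pi_n(x)$ be the probability that it is misclassified. Then

$$
R_n=(1+O(\beta))\int_\Omega\pi_n\,\rho\,dx .
$$

The proof has four steps.

**1. Reduction to the local model.** In a good configuration, (3.4), (3.6) and (4.1) show that the walk finds its first label at distance at least $r$ from its starting point with probability at most $Ce^{-cr/\lambda}$. If it leaves $B(x,r)$ on the way, that label is at distance at least $r/2$ from either $x$ or the exit point. By the strong Markov property,

$$
\mathbb P_x\big(\text{the walk leaves }B(x,r)\text{ by the time it reaches a label}\big)\le Ce^{-cr/\lambda}.
\tag{5.1}
$$

Fix $x_0\in\Sigma$, and restrict both the original sample and the local model with $\theta=1$ to $B(0,2L)$. The numbers of points have laws $\mathrm{Bin}(n-1,p)$ and $\mathrm{Poi}(np)$, where $p\to0$. Given these numbers, the marked configurations have the same law. By Stirling's formula, the density of the first law with respect to the second is at most

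$$
\max_j\frac{\mathbb P(\mathrm{Poi}(n-np)=j)}{\mathbb P(\mathrm{Poi}(n)=n-1)}=1+o(1).
$$

So upper bounds on the probabilities of local events transfer to the original sample, and the two laws are $o(1)$ apart in total variation.

For a vertex $x$ with $|x|\le L/2$, consider the walks that reach a label before leaving $B(0,L)$. Their total probability, and their contribution to the solution at $x$, depend only on the configuration in $B(0,2L)$. By (5.1), outside a negligible event the other walks have probability at most $Ce^{-c/\sqrt\ell}=o(\ell)$, in either model. We may therefore estimate $u_n(x)$ by means of $F^\circ(x)$, at the cost of an error $o(\ell)$ in its value.

**2. Points far from $\Sigma$.** Choose $M_0$ so that the right side of (5.1) is at most $1/4$ for $r=M_0\lambda$. By Step 1 and a union bound, outside a negligible event $gu_n\ge1/2$ at all vertices whose original distance to $\Sigma$ lies in $[M_0\ell,M_0\ell+2\varepsilon]$.

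The graph is connected except with probability $Cne^{-cn\varepsilon^d}$ [7, Section 3.2]. A walk that starts farther from $\Sigma$ must then reach one of these vertices, or a label, before it crosses $\Sigma$. Hence $\pi_n$ is negligible at distances greater than $M_0\ell$ from $\Sigma$.

**3. Intermediate distances.** Return to the local coordinates, and let $w=\lambda(\ell+s)$. Then $\varepsilon w=\ell^2+\varsigma$ and $w=o(\lambda)$. Let $M$ be large and $Mw\le|t|\le M_0\lambda$. By Lemma 4.4,

$$
\operatorname{sgn}(t)\,\bar u_1(te_1)\ge c|t|/\lambda .
$$

Lemma 4.5, Chebyshev's inequality and Step 1 give $\pi_n(te_1)\le Cw^2/t^2$. The integral of $\pi_n(te_1)$ over this range is therefore at most $Cw/M$.

**4. The transition layer.** Let $x_0$ depend arbitrarily on $n$. Every subsequence has a further subsequence along which $s/(\ell+s)$ converges and

$$
\Xi_n:=\frac{\frac12\ell^2H_\rho(x_0)+W_n(x_0)}{\ell^2+\varsigma}
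$$

converges in law to some $\Xi$. The second moments are bounded, so $\mathbb E|\Xi_n|\to\mathbb E|\Xi|$.

For fixed $t$, (4.8) and Lemma 4.6 give

$$
\frac{\bar u_1(twe_1)}{\ell+s}=t-\frac{\frac12\ell^2H_\rho(x_0)}{\ell^2+\varsigma}+o(1).
$$

We claim that $u_n(twe_1)/(\ell+s)$ converges in law to $t-\Xi$. If $s/(\ell+s)\to0$, this follows from Lemma 4.5 and Step 1. Otherwise $w\le C\lambda s$, and it follows from Lemma 4.7, Step 1 and the symmetry of $W_n$.

Hence, for almost every $t$, $\pi_n(twe_1)$ tends to $\mathbb P(\Xi\ge t)$ if $t>0$, and to $\mathbb P(\Xi\le t)$ if $t<0$. Its integral over $|t|\le M$ tends to $\mathbb E\min\{|\Xi|,M\}$. Use Step 3 and let $M\to\infty$. Since the subsequence and the points $x_0$ were arbitrary, in the original coordinates we obtain

$$
\int_{-M_0\ell}^{M_0\ell}\pi_n(x_0-t\,\mathbf n(x_0))\,dt=\mathbb E\Big|\frac{\ell^2}2H_\rho(x_0)+W_n(x_0)\Big|+o(\ell^2+\varsigma),
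$$

uniformly on $\Sigma$. In this layer, the Jacobian of normal coordinates and the ratio $\rho/\rho(x_0)$ are both $1+O(\ell)$. Integrating over $\Sigma$ completes the proof. ∎

### 5.2 Lower bounds and non-monotonicity

*Proof of Theorem 2.3.* For symmetric $W$ and real $t$,

$$
\max\{|t|,\mathbb E|W|\}\le\mathbb E|t+W|\le|t|+\mathbb E|W| .
$$

Since $H_\rho\not\equiv0$, Theorem 2.1 gives $R_n\asymp\ell^2+\varsigma$. By (1.1), $\varsigma\asymp(\Lambda/m)^{1/2}\ell^{1-d/2}$. Put $\ell_*=(\Lambda/m)^{1/(d+2)}$. If $\ell\ge\ell_*$ then $\ell^2\ge\ell_*^2$, and if $\ell\le\ell_*$ then $\varsigma\ge c\ell_*^2$. When $\ell\asymp\ell_*$, both terms have order $\ell_*^2$. ∎

*Proof of Theorem 2.4.* The assumption on $\beta$ says that $\ell^2=o(\varsigma)$. Theorem 2.1 therefore gives $R_n/\varsigma=\mathcal R(n\beta\varepsilon^d)+o(1)$.

By dominated convergence in (2.1), the law of $S_\gamma$ is weakly continuous in $\gamma\in[0,\infty]$. The second moments are bounded, so $\mathcal R$ is continuous on $[0,\infty]$. This proves the limit. At the two endpoints $aZ+S_\gamma$ is Gaussian, with variances $a^2$ and $a^2+b^2$, which gives the formula for $\mathcal R(\infty)/\mathcal R(0)$.

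The identity

$$
4\big(1-\cos\tfrac t2\big)-(1-\cos t)=2\big(1-\cos\tfrac t2\big)^2
$$

shows that $\mathbb Ee^{i\tau S_{4\gamma}}\le\mathbb Ee^{i\tau S_\gamma}$. The inequality is strict for $\tau\ne0$, since $h_0$ is positive and tends to zero at infinity. For any random variable $X$,

$$
\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos\tau X}{\tau^2}\,d\tau .
$$

Hence $\mathcal R(4\gamma)>\mathcal R(\gamma)$. Iterating this and using continuity proves part 1.

For the last claim take $\eta=\mathbf 1_{[0,1]}+t^{-d}\mathbf 1_{[0,t]}$ with $0<t<1$. Then $J$ is the average of the uniform densities on $B(0,1)$ and $B(0,t)$. With constants depending only on $d$, we have $\sigma\ge c$ and $b^2\ge c\|J\|_2^2\ge ct^{-d}$. We also have

$$
1-\widehat J(\xi)\ge c\min\{|\xi|^2,1\},\qquad|\widehat\Theta(\xi)|\le C|\xi|,\qquad\|\Theta\|_2^2\le Ct^{2-d}.
$$

Therefore

$$
a^2\le C\int_{|\xi|\le1}|\xi|^{-2}d\xi+C\|\Theta\|_2^2\le Ct^{2-d}.
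$$

So $b/a\ge c/t$, which is unbounded as $t\to0$. ∎

## 6 Conclusions

Under (A1–4), and provided that $H_\rho\not\equiv0$, the learning curve of Laplacian learning has two regimes.

1. While curvature dominates, the error is inversely proportional to the number of labels.
2. Once fluctuations dominate, it decays with exponent $1/2$ if $d=2$ and $1/4$ if $d=3$. It depends only logarithmically on the number of labels if $d=4$. If $d\ge5$ its order is constant, and on sufficiently sparse graphs its leading coefficient increases.

A slope of $1$ followed by a much flatter curve is the pattern reported for MNIST in [7]. That experiment uses ten classes and nearest neighbor graphs, so our theorems do not apply to it, and the agreement is only qualitative.

We have not treated class boundaries that meet the edge of the labeled region, labeling rates bounded away from zero, or degrees below the range in (A4). When $H_\rho\equiv0$, Theorem 2.1 determines the error only if $\ell^2=O(\varsigma)$. Finding the next term of the bias in that case is an open problem.

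## Appendix A. Tools from Probability

We use the following form of [10, Theorem 2.1].

**Theorem A.1.** *Let $p$ be a symmetric Markov kernel with respect to a $\sigma$-finite measure on $\mathbb R^d$, with $p(x,y)=0$ for $|x-y|>r_0$. Suppose that its iterates satisfy $p_j\le C_0j^{-d/2}$ for all $j\ge1$. Then $p_j(x,y)\le Cj^{-d/2}e^{-c|x-y|^2/j}$, where $C$ and $c$ depend only on $C_0$, $r_0$ and $d$.*

For a bounded centered density $J$ with covariance $\sigma^2I$, the classical local limit theorem [3, Theorem 19.1] states that

$$
j^{d/2}\|J^{*j}-N_j\|_\infty\to0\qquad\text{as }j\to\infty,
\tag{A.1}
$$

where $N_j$ is the centered Gaussian density with covariance $\sigma^2jI$.

Let $\mathcal X$ be a Poisson process with finite intensity measure $\Pi$, possibly on a marked space, and let $F$ and $f$ be measurable. For bounded or nonnegative $f$, the Mecke formula [13, Theorem 4.1] states that

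$$
\mathbb E\sum_{z\in\mathcal X}f(z,\mathcal X)=\int\mathbb Ef(z,\mathcal X\cup\{z\})\,\Pi(dz).
\tag{A.2}
$$

For square integrable $F$, the Poincaré inequality [13, Theorem 18.7] states that

$$
\operatorname{Var}F(\mathcal X)\le\int\mathbb E\big(F(\mathcal X\cup\{z\})-F(\mathcal X)\big)^2\,\Pi(dz).
\tag{A.3}
$$

Finally, suppose that the intensity is $e^{\zeta_t}\Pi$, where $t\mapsto\zeta_t$ is continuously differentiable in the supremum norm. For bounded $F$, differentiating the Poisson likelihood and applying (A.2) gives

$$
\frac{d}{dt}\mathbb EF(\mathcal X)=\mathbb E\sum_{z\in\mathcal X}\partial_t\zeta_t(z)\big(F(\mathcal X)-F(\mathcal X\setminus\{z\})\big).
\tag{A.4}
$$
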